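# How Many Anchors Does a Bayesian Neural Network Need? Exact Contraction Rates for Anchor Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor matching reweights the prior of a finite Bayesian neural network so that its outputs at $M$ inputs follow a prescribed Gaussian process (GP). Whether the posterior can inherit the GP's contraction rate as $M$ grows with the sample size $n$ was left open. We determine the exact rate for regression on the $d$-dimensional sphere. Let the target GP and the regression function have smoothness $s$, and let the network's infinite-width prior have smoothness $\alpha$, which is $3/2$ for ReLU. At any fixed depth and sufficiently large polynomial width, the rate is

$$n^{-s/(2s+d)}+\max\{M,\,n^{d/(2\alpha+d)}\}^{-\min(s,\alpha)/d}.$$

The upper and lower bounds match, with no logarithmic factors. The minimax rate is therefore attainable, but a smooth target needs polynomially more anchors than the GP needs inducing variables. For one hidden ReLU layer and smooth targets, we prove that width of order $M\log M$ suffices, within a logarithm of the width needed for an exact match to exist. Finally, we find the sharp threshold for bounded reweighting. Below an explicit polynomial range of the log-density ratio, no reweighting of the base prior attains the minimax rate. Above it, clipped anchor matching does.

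## 1 Introduction

Smoothness is easy to prescribe with a Gaussian process (GP) and hard to prescribe with a prior on network weights. Function-space methods for Bayesian neural networks (BNNs) bridge this gap by comparing the network with a GP at finitely many inputs (Sun et al., 2019; Tran et al., 2022). Anonymous (2026) makes the comparison exact. Let $T(w)$ be the vector of outputs at $M$ *anchors*, let $\nu_0$ be its law under a base prior $p_0$, and let $\gamma$ be the law of the GP at the anchors. Among weight priors with anchor law $\gamma$, the closest to $p_0$ in KL divergence is the *lift*

$$\pi_\gamma(dw)=\frac{d\gamma}{d\nu_0}\big(T(w)\big)\,p_0(dw).\tag{1}$$

That work treats fixed $M$. It closes by asking whether a growing number of anchors can give the BNN posterior the contraction rate of the GP.

The difficulty is that (1) prescribes nothing away from the anchors. There, a draw from $\pi_\gamma$ is a base network conditioned to interpolate $M$ values that the base prior finds exponentially unlikely. The conditioning changes the law of the hidden features as well as that of the output weights.

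We answer the question with an exact rate (Theorem 1). Between anchors the network keeps fluctuations of size $M^{-\alpha/d}$, where $\alpha$ is set by the activation and not by the target. When the target is smoother than the network, the GP rate is reached precisely when these fluctuations fall below it. For ReLU and a Matérn-$5/2$ target this takes $n^{5d/(15+3d)}$ anchors, whereas a sparse GP needs only $n^{d/(5+d)}$ inducing variables.

We then show that the network need not be much wider than the number of anchors. With one hidden ReLU layer, width $CM\log M$ gives the same exact rate (Theorem 2). At this width the exceptional events of kernel concentration are too likely to be discarded after reweighting, so we analyze the reweighted law of the neurons directly.

Practical anchor matching uses a log-density ratio of bounded range. Theorem 3 determines how large that range must be. Its lower bound covers every reweighting of the base prior, whether or not it acts through anchors.

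## 2 Methodology

We specify the network and the target (Section 2.1), the exact and bounded lifts (Section 2.2), and the notion of contraction (Section 2.3).

### 2.1 Setup

Inputs lie on the unit sphere $\mathbb S^d$, $d\ge1$, with uniform probability measure $\mu$ and $L^2(\mu)$ norm $\|\cdot\|$. List orthonormal spherical harmonics $e_1,e_2,\dots$ by degree. The Sobolev space $H^t$ has norm $\|u\|_t^2=\sum_j j^{2t/d}\langle u,e_j\rangle^2$.

The network has a fixed number $L$ of hidden layers of width $W$, a Lipschitz activation $\sigma$, and fixed scales $\sigma_w,\sigma_b>0$:

$$y^1(x)=\sigma_wU^1x+\sigma_bb^1,\qquad y^{i+1}(x)=\frac{\sigma_w}{\sqrt W}U^{i+1}\sigma(y^i(x))+\sigma_bb^{i+1},$$

$$f_w(x)=\sigma_bv_0+\frac{\sigma_w}{\sqrt W}\sum_{j=1}^Wv_j\,\sigma(y^L_j(x)).$$

Under $p_0$ all parameters are independent standard Gaussians. Write $w=(\theta,v)$, where $\theta$ collects the hidden parameters. Given $\theta$, the output is a centered GP with kernel $k_\theta$. Let $k_0$ be the limit of $k_\theta$ as $W\to\infty$.

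We assume the following throughout. Equalities of reproducing kernel Hilbert spaces (RKHSs) are up to equivalent norms.

- **Network.** The RKHS of $k_0$ is $H^{\alpha+d/2}$ for some $\alpha>0$. At every depth this holds with $\alpha=3/2$ for ReLU, leaky ReLU and SELU, and with $\alpha=5/2$ for the continuously differentiable ELU (Holzmüller & Schölpple, 2026).
- **Target.** The target is a centered GP with RKHS $H^{s+d/2}$, $s>0$. An example is a Matérn-$s$ process restricted to the sphere.
- **Anchors.** The set $A=\{a_1,\dots,a_M\}$ is *quasi-uniform*: its separation and covering radius are both of order $M^{-1/d}$. Farthest-point sampling on the sphere gives such a set for every $M$.

### 2.2 Exact and bounded lifts

Let $K_\theta$, $K_0$ and $K_A$ be the Gram matrices on $A$ of $k_\theta$, $k_0$ and the target kernel. Thus $T(w)=f_w(A)$ and $\gamma=\mathcal N(0,K_A)$. Under our width conditions the proofs bound $\nu_0$ below by a multiple of a nondegenerate Gaussian law, so (1) is well defined and has finite KL cost.

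The *bounded lift* with range $K$ replaces the ratio in (1) by

$$\mathrm{clip}\big(d\gamma/d\nu_0,\;a,\;e^Ka\big),\tag{2}$$

where $a\in[e^{-K},1]$ makes the total mass one. It is the best anchor match with this range (Anonymous, 2026, Theorem 4).

### 2.3 Posterior contraction

We observe $Y_i=f_0(X_i)+\zeta_i$ for $i\le n$, with independent $X_i\sim\mu$ and $\zeta_i\sim\mathcal N(0,1)$. The truth lies in the unit ball $\mathcal F_s$ of $H^s$. We use the ordinary, untempered posterior $\Pi_n$ and the metric

$$D(f,g)^2=\int\min\{(f-g)^2,1\}\,d\mu,$$

which is equivalent to the Hellinger distance in this model. The posterior *contracts at rate* $r_n$ if

$$\sup_{f_0\in\mathcal F_s}\mathbb E_{f_0}\Pi_n\big(D(f_w,f_0)>t_nr_n\big)\to0\quad\text{for every }t_n\to\infty.$$

The rate is *exact* if, in addition, there is no subsequence along which the posterior contracts at a rate $o(r_n)$. The minimax rate is

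$$\varepsilon_n=n^{-s/(2s+d)}.$$

The quantities $M$, $W$ and $K$ may depend on $n$.

## 3 Theoretical Analysis

We consider in turn the number of anchors (Section 3.1), the width (Section 3.2), and the range of the reweighting (Section 3.3). Proofs are in Appendix A.

### 3.1 The exact rate

**Theorem 1** (Exact contraction rate). *Let $M\ge1$ and $W\ge(n+M)^{10+6\alpha/d}$. The posterior under $\pi_\gamma$ has exact rate*

$$r_n=\varepsilon_n+\max\{M,\,n^{d/(2\alpha+d)}\}^{-\min(s,\alpha)/d}.\tag{3}$$

*In particular, for $s\ne\alpha$ it contracts at the minimax rate if and only if*

$$M\gtrsim M_n^\star:=\varepsilon_n^{-d/\min(s,\alpha)}.$$

There are three regimes. The first $n^{d/(2\alpha+d)}$ anchors do not change the rate. Further anchors improve it polynomially, and beyond $M_n^\star$ it is minimax.

For a target rougher than the network, $M_n^\star$ equals the GP's effective dimension $n\varepsilon_n^2$. For a smoother target it is $(n\varepsilon_n^2)^{s/\alpha}$, so the required number of anchors *increases* with smoothness. With ReLU and Matérn-$5/2$ it exceeds the sample size when $d\ge8$.

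### 3.2 Nearly linear width

The width exponent in Theorem 1 is not optimized. For one hidden layer we can come close to the feasibility boundary.

**Theorem 2** (Width $M\log M$ suffices). *Let $L=1$, $\sigma=\mathrm{ReLU}$, $s>3/2$ and $s\ge d/2$. Suppose $n^{d/(3+d)}\le M\lesssim M_n^\star$. There is a constant $C_0$ such that, for all widths*

$$W\ge C_0M\log M,$$

*the posterior under $\pi_\gamma$ has exact rate $\varepsilon_n+M^{-3/(2d)}$. If $s>(d+3)/2$, the upper restriction on $M$ is unnecessary.*

This network has $(d+3)W+1$ parameters and $T$ is locally Lipschitz. If $(d+3)W+1<M$, the image of $T$ is Lebesgue-null and no prior matches $\gamma$. The width in Theorem 2 is thus optimal for $M$ anchors up to the logarithm.

The proof cannot simply discard atypical features. At this width, matrix concentration leaves an exceptional probability of $M^{-C}$, while the available bound on $d\pi_\gamma/dp_0$ is $e^{CM\log M}$. We instead compare $\pi_\gamma$ with a prior that tilts the neurons by $\det(K_\theta+K_A)^{-1/2}$. This tilt rewards degenerate features. We show that each collapsed direction gains only a factor $M^{C}$ and costs a factor $e^{-cW/M}$. A separate argument, based on Sudakov's inequality, supplies the entropy bound needed for the untempered posterior.

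### 3.3 The range of bounded reweighting

Define $K_n^\star=(M_n^\star)^{1+2(\alpha-s)_+/d}$.

**Theorem 3** (Sharp range threshold). *Let $s\neq\alpha$, $M\asymp M_n^\star$ and $W\ge(n+M)^{10+6\alpha/d}$.*

*(i) If $K/K_n^\star\to0$, no sequence of priors with $e^{-K}\le d\pi/dp_0\le e^K$ has a posterior that contracts at rate $\varepsilon_n$.*

*(ii) If $K/K_n^\star\to\infty$, the posterior under the bounded lift (2) of $\gamma'=\mathcal N(0,K_A+M^{-2\alpha/d}\mathrm{Id})$ contracts at rate $\varepsilon_n$.*

Part (i) includes the learned clipped-quadratic priors of Anonymous (2026). With a fixed clipping level and strength they cannot reach the GP rate at these widths, however well the ratio is estimated. The jitter in (ii) has the size of the network's fluctuations between anchors.

Table 1: Thresholds for ReLU networks.

| Target | Rate $\varepsilon_n$ | Effective dimension $n\varepsilon_n^2$ | Anchors $M_n^\star$ | Range $K_n^\star$ |
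|---|---|---|---|---|
| Matérn-1/2 | $n^{-1/(2+2d)}$ | $n^{d/(1+d)}$ | $n^{d/(1+d)}$ | $n^{(2+d)/(1+d)}$ |
| Matérn-5/2 | $n^{-5/(10+2d)}$ | $n^{d/(5+d)}$ | $n^{5d/(15+3d)}$ | $n^{5d/(15+3d)}$ |

## 4 Related Work

**Functional priors.** The lifts (1) and (2), and the question studied here, come from Anonymous (2026). The lift is a marginally specified prior in the sense of Kessler et al. (2015). Matsubara et al. (2021) bound the error with which a different weight prior approximates a GP. Our comparison prior is a Gaussian density weighting of the kind used by Rudner et al. (2023).

**Contraction of GP and BNN posteriors.** We use the testing framework of Ghosal et al. (2000), the Gaussian sieves of van der Vaart & van Zanten (2008), and the prior-mass approach to lower bounds of Castillo (2008). Near-minimax rates for BNNs are known under suitable architectures, sparsity or tails (Polson & Ročková, 2018; Kong & Kim, 2025; Castillo & Egels, 2025; Nguyen et al., 2026). Several of these results adapt to unknown smoothness, which ours do not. They concern explicit weight priors and do not cover (1).

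**Finite summaries of a GP.** Nieman et al. (2022; 2023) show that the effective dimension governs the number of spectral inducing variables needed for minimax contraction. Kassi et al. (2026) give neighborhood thresholds for banded approximations. With inducing variables, the unsummarized part of the function follows the target GP. Under anchor matching it follows the network, which produces the larger threshold.

**Finite-width networks.** Celli & Peccati (2025) compare network priors and posteriors with their Gaussian limits on a fixed set of inputs. Concentration of empirical kernels with nearly linearly many independent features is well established (Bach, 2017; Montanari & Zhong, 2022). In Theorem 2 the features are dependent, and their law favors the failure of such concentration. We use matrix Chernoff bounds (Tropp, 2015) on exterior powers. Huang (2018) obtained related bounds for sums of eigenvalues through exterior algebra.

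## 5 Conclusion

Anchor matching can give a finite BNN the minimax rate of its target GP. The number of anchors and the range of reweighting that this takes are explicit powers of $n$, determined jointly by the target and the activation. For shallow ReLU networks and smooth targets, nearly linear width in the number of anchors is enough. Our results concern exact posteriors and exact density ratios on the sphere. Nearly linear width for deep networks or rough targets remains open, as do infinitely smooth activations and variational posteriors.

## A Theoretical Details and Proofs

Throughout, $n$ is large, and the constants $c,C>0$ do not depend on $n,M,W,K$ or $f_0$. With $\varepsilon=\varepsilon_n$ and $r=r_n$ as in (3), put

$$\tau=\alpha+d/2,\qquad h=M^{-1/d},\qquad N=n\varepsilon^2,\qquad m=\max\{M,\lceil n^{d/(2\alpha+d)}\rceil\},\qquad J=nr^2.$$

Then $N\le J\lesssim n$, and $J\lesssim m$ when $s\ge\alpha$. We write $\omega(J)$ for a quantity whose ratio to $J$ tends to infinity. Kernels are identified with integral operators, and $P_q$ projects onto $e_1,\dots,e_q$. By rotation invariance, $k_0$ has eigenfunctions $e_j$ with eigenvalues of order $j^{-1-2\alpha/d}$.

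We use four standard facts about a centered Gaussian element $u$ of a Hilbert space, with covariance $\Sigma$ and Cameron–Martin space $\mathbb H$.

- **(G1)** $\Pr(\|u\|^2>2\operatorname{tr}\Sigma+3t\|\Sigma\|_{\rm op})\le e^{-t}$.
- **(G2)** If $\log\det(\mathrm{Id}+\Sigma/\lambda)\lesssim q$ with $q\ge1$, then $\Pr(\|u\|^2\le Cq\lambda)\ge e^{-Cq}$. This follows from $\mathbb Ee^{-\|u\|^2/(2\lambda)}=\det(\mathrm{Id}+\Sigma/\lambda)^{-1/2}$.
- **(G3)** For a closed symmetric convex set $S$, decreasing $\Sigma$ does not decrease $\Pr(u\in S)$. Moreover, $\Pr(u-g\in S)\ge e^{-\|g\|_{\mathbb H}^2/2}\Pr(u\in S)$.
- **(G4)** (Borell) If $\Pr(u\in S)\ge e^{-t}$ with $t\ge1$, then $u\in S+\{g:\|g\|_{\mathbb H}\le C\sqrt t\}$ with probability at least $1-e^{-t}$.

For $t>d/2$, the unit ball of $H^t$ has sup-norm entropy $O(\eta^{-d/t})$ at scale $\eta$ (Birman & Solomjak, 1967).

If $d\pi/dp_0$ is a function of $z=T(w)$, then $v$ has the same Gaussian law given $(\theta,z)$ under $\pi$ and $p_0$. We write $\gamma(z)$ for the target density and $\nu(z)$ for the density of the absolutely continuous part of $\nu_0$. The ratio in (1) equals $\gamma(z)/\nu(z)$, except on a Lebesgue-null set where it is zero.

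### A.1 From prior mass to posterior rates

A random function *admits sieves* if the following holds for every $\ell\ge1$. For some $C_\ell$ and all large $n$, it lies with probability at least $1-e^{-\ell J}$ in a deterministic union of $e^{C_\ell J}$ balls of $L^2$ radius $C_\ell r$. This property is preserved under sums.

**Lemma A1** (Posterior criterion). *Let $r$ be any sequence with $J=nr^2\to\infty$, and let $f_0$ depend on $n$. Suppose*

$$\pi(\|f-f_0\|\le Cr)\ge e^{-CJ}.\tag{4}$$

*(a) Events of prior probability $e^{-\omega(J)}$ have expected posterior probability tending to zero.*

*(b) If $f\sim\pi$ admits sieves, then $\mathbb E\,\Pi_n(D(f,f_0)>t_nr)\to0$ for every $t_n\to\infty$.*

*Proof.* Let $\bar\pi$ be $\pi$ conditioned on the ball in (4). By Jensen's inequality, the logarithm of the integrated likelihood ratio is at least

$$-CJ+\sum_i\int\Big[\zeta_i(f-f_0)(X_i)-\tfrac12(f-f_0)^2(X_i)\Big]\,d\bar\pi .$$

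The sum has expected absolute value $O(J)$. For large fixed $y$, the integrated ratio therefore exceeds $e^{-yJ}$ with probability at least $1-C/y$. The likelihood ratio integrated over an event has expectation equal to that event's prior probability. This proves (a).

For (b), take $\ell=2y$. Hellinger tests against the covering balls (Ghosal et al., 2000, Section 7) separate $f_0$ from the sieve elements at distance more than $t_nr$, with both errors at most $e^{C_\ell J-ct_n^2J}$. The expected posterior probability is at most $C/y+o(1)$. Let $y\to\infty$. ∎

The next lemma gives the two obstructions to fast contraction: residual variance, and functions that the prior cannot approach.

**Lemma A2** (Two obstructions).

*(a) Let $d\pi/dp_0$ be a function of $M\ge0$ anchor outputs. Let $B$ be quasi-uniform with $b\ge8M$ points, and fix $c_0>0$. For a rotation $O$, let $E_O$ be the event that the Gram matrix of $k_\theta$ on $OB$ has more than $b/8$ eigenvalues below $c_0b^{-2\alpha/d}$. For small $\eta>0$,*

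$$\pi\big(D(f,0)\le\eta b^{-\alpha/d}\big)\le2\sup_O\pi(E_O)+(C\eta)^{b/4}.$$

*(b) Let $V$ be a linear space of continuous functions with $\dim V\le q$. Some $f_0\in\mathcal F_s$ satisfies $\|f_0\|_\infty\lesssim q^{-s/d}$ and $\inf_{f\in V}D(f,f_0)\ge cq^{-s/d}$.*

*Proof.* (a) Put $\rho=\eta b^{-\alpha/d}$. If $D(f,0)\le\rho$, then $\mu(|f|>2\rho)\le1/4$. For a Haar-random $O$, with probability at least $1/2$, we then have $|f|\le2\rho$ on at least half of $OB$.

Fix $O$, $\theta\notin E_O$, $z$, and a subset $B'\subseteq OB$ with at least $b/2$ points. Conditioning on $z$ changes the covariance of $f(B')$ by a matrix of rank at most $M$. By interlacing, at least $b/2-b/8-M\ge b/4$ of its eigenvalues are at least $c_0b^{-2\alpha/d}$. Project onto $\lceil b/4\rceil$ corresponding eigenvectors. The maximal density times the volume of a ball of radius $2\rho\sqrt b$ is at most $(C\eta)^{b/4}$. Sum over the at most $2^b$ subsets, enlarge $C$, and apply Fubini's theorem.

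(b) Take $b=C_1q$ disjointly supported smooth bumps $\chi_i$ at scale $b^{-1/d}$, each equal to one on a cap of measure $c/b$. For $\varsigma\in\{\pm1\}^b$, the function $f_\varsigma=cb^{-s/d}\sum_i\varsigma_i\chi_i$ lies in $\mathcal F_s$. Draw $x_i$ uniformly from the $i$th cap.

If $D(f,f_\varsigma)\le c'b^{-s/d}$ with $c'$ small, the expected number of $i$ with $\varsigma_if(x_i)\le0$ is at most $b/8$. So with probability at least $1/2$, the sign vector of $f$ is within Hamming distance $b/4$ of $\varsigma$.

For fixed points, $V$ produces at most $(eb/q)^q$ sign vectors by Sauer's lemma. Each is that close to a fraction at most $e^{-b/8}$ of all $\varsigma$. For large $C_1$ the product is below $1/2$. By Fubini's theorem, some $\varsigma$ admits no such $f\in V$. ∎

Assouad's lemma, applied to the family $f_\varsigma$ with $b\asymp N$, gives the usual minimax lower bound $\varepsilon_n$ in $D$. A contracting posterior yields an estimator with the same rate (Ghosal et al., 2000, Theorem 2.5). Hence no posterior contracts at a rate $o(\varepsilon_n)$ along any subsequence.

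### A.2 Interpolation at the anchors

For $z\in\mathbb R^M$ define

$$|z|_M^2=\frac1M\sum_iz_i^2,\qquad\mathcal E(z)=z^\top K_0^{-1}z,\qquad Iz=k_0(\cdot,A)K_0^{-1}z.$$

For a continuous function $u$, let $Ru=u-I(u(A))$ be its interpolation residual.

**Lemma A3** (Interpolation estimates).

*(a) We have $\mathcal E(u(A))\lesssim\|u\|_\tau^2$, $\ \mathcal E(z)\lesssim h^{-2\tau}|z|_M^2$, $\ \|Iz\|\lesssim|z|_M$, and $\|Ru\|\lesssim h^\tau\|u\|_\tau$.*

*(b) The covariance $Rk_0R^*$ has operator norm $O(h^{2\tau})$ and trace $O(h^{2\alpha})$.*

*(c) We have $K_0\succeq ch^{2\alpha}\mathrm{Id}$, and the $j$th largest eigenvalue of $K_0/M$ is $O(j^{-1-2\alpha/d})$. The same holds for $K_A$ with $s$ in place of $\alpha$.*

*(d) We have $K_A\preceq Ch^{-2(\alpha-s)_+}K_0$. If $s\ge\alpha$, the $j$th largest eigenvalue of $K_0^{-1}K_A$ is $O(j^{-2(s-\alpha)/d})$.*

*Proof.* Spherical polynomials $p$ of degree at most $c/h$ satisfy $|p(A)|_M\asymp\|p\|$ (Mhaskar et al., 2001). Applying this to a finer quasi-uniform superset of $A$ gives $|p(A)|_M\lesssim2^{id/2}\|p\|$ for degrees up to $2^i/h$. Summing over dyadic blocks, for $t>d/2$,

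$$\|u\|\lesssim|u(A)|_M+h^t\|u\|_t,\qquad|u(A)|_M\lesssim\|u\|+h^t\|u\|_t.\tag{5}$$

Also, disjoint bumps at scale $h$ interpolate any $z$ with $H^t$ norm $O(h^{-t}|z|_M)$.

The function $Iz$ is the interpolant of least $k_0$-RKHS norm, and $\mathcal E(z)$ is its squared norm. This gives the first two bounds in (a) and the lower bound on $K_0$. The lower bound on $K_A$ is identical. The first inequality in (5), applied to $Iz$ and $Ru$, completes (a).

The last bound in (a) gives the operator norm in (b). The conditional covariance $Rk_0R^*$ is at most $k_0$, so its trace is at most $C\sum_j\min\{h^{2\tau},j^{-2\tau/d}\}\lesssim h^{2\alpha}$.

Suppose $P_{j-1}u=0$ with $j\le M$. Then (5) gives $|u(A)|_M\lesssim j^{-t/d}\|u\|_t$. If $s\ge\alpha$, part (a) gives $\mathcal E(u(A))\lesssim j^{-2(s-\alpha)/d}\|u\|^2_{s+d/2}$. The min–max principle, applied to the evaluation maps, yields the eigenvalue bounds in (c) and (d).

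If $s<\alpha$, apply the first bound in (a) to $P_Mu$, and the second bound with (5) to $u-P_Mu$. This gives $\mathcal E(u(A))\lesssim h^{-2(\alpha-s)}\|u\|_{s+d/2}^2$, which is the remaining claim. ∎

**Lemma A4** (The target at the anchors). *For $f_0\in\mathcal F_s$, put $g=P_qf_0$ with $q=\lceil\min(N,m)\rceil$. Then*

$$\|f_0-g\|+m^{-\tau/d}\|g\|_\tau\lesssim r,\qquad\gamma\big(|z-g(A)|_M\le C\varepsilon\big)\ge e^{-CN}.$$

*Moreover, $Iz$ admits sieves when $z\sim\gamma$.*

*Proof.* We have $\|f_0-g\|\le q^{-s/d}$ and $\|g\|_\tau\le q^{(\tau-s)_+/d}$, which give the first claim. By Lemma A3(c) and (G2) with $\lambda=N^{-1-2s/d}$, we have $\gamma(|z|_M\le C\varepsilon)\ge e^{-CN}$. Since $\|g\|^2_{s+d/2}\lesssim N$, the second claim follows from (G3).

By (G4), outside probability $e^{-\ell J}$ we have $|z-u(A)|_M\le C\varepsilon$ for some $u$ with $\|u\|_{s+d/2}\le C_\ell\sqrt J$. This ball has sup-norm entropy at most $C_\ell(\sqrt J/r)^{d/(s+d/2)}=C_\ell N$ at scale $r$. Now use $\|Iz\|\lesssim|z|_M$. ∎

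### A.3 Networks of arbitrary depth

Put $\bar n=n+M$, $\delta=\bar n^{-3-2\alpha/d}$ and $G=\{\theta:\|k_\theta-k_0\|_\infty\le\delta\}$. On $G$ we have $K_0/2\preceq K_\theta\preceq2K_0$. Given $\theta\in G$ and $z$,

$$f=\bar f_\theta(z)+u,\qquad\bar f_\theta(z)=k_\theta(\cdot,A)K_\theta^{-1}z,$$

where $u$ is centered Gaussian, vanishes on $A$, and has covariance at most $k_\theta$.

**Lemma A5** (Wide networks after reweighting). *If $W\ge\bar n^{10+6\alpha/d}$, then*

$$p_0(G^c)\le e^{-c\bar n^{4+2\alpha/d}},\qquad\pi_\gamma(\theta\notin G\text{ or }|z|_M>n)\le e^{-cn^2}.$$

*For $\theta\in G$ and $|z|_M\le n$, the following hold.*

*(a) $\|\bar f_\theta(z)-Iz\|\lesssim1/n$.*

*(b) The covariance of $u$ has operator norm $O(h^{2\tau})$ and trace $O(h^{2\alpha})$.*

*(c) Let $q\le\bar n$. Then $P_qk_\theta P_q\preceq2P_qk_0P_q$. Every centered Gaussian $u$ with covariance at most $k_\theta$ satisfies $\Pr(\|u\|\le Cq^{-\alpha/d})\ge e^{-Cq}$ and, with probability at least $1-2e^{-t}$,*

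$$\|P_qu\|_\tau^2\lesssim q+t,\qquad\|u-P_qu\|^2\lesssim q^{-2\alpha/d}(1+t/q).$$

*Proof.* The first estimate follows the usual layerwise argument (cf. Daniely et al., 2016). For a centered Gaussian pair $(y,y')$, the expectation $\mathbb E\sigma(y)\sigma(y')$ is Lipschitz in the covariance when both variances lie in $[\sigma_b^2,C]$. Indeed, it is Lipschitz in the two standard deviations, and its derivative in the cross-covariance is $\mathbb E\sigma'(y)\sigma'(y')$.

Conditional Bernstein bounds, one per layer, therefore give error at most $\delta/2$ at a fixed pair of inputs, outside probability $Ce^{-cW\delta^2}$. Outside probability $Ce^{-cW}$, all weight matrices and bias vectors have norm $O(\sqrt W)$. Then $k_\theta$ is $C$-Lipschitz, as is its limit $k_0$. A union bound over a $c\delta$-net proves the first estimate.

For almost every $z$, we have $\nu(z)\ge\frac12\det(4\pi K_0)^{-1/2}e^{-\mathcal E(z)}$. Hence

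$$\log\frac{d\gamma}{d\nu_0}(z)\le\log2+\tfrac12\log\det(2K_0K_A^{-1})+\mathcal E(z).\tag{6}$$

For $|z|_M\le n$ this is $O(\bar n^{3+2\alpha/d})$ by Lemma A3. Also $\gamma(|z|_M>n)\le e^{-cn^2}$ by (G1). The second estimate follows.

(a) The vector $K_\theta^{-1}z$ has $\ell^1$ norm $O(nM^{1+2\alpha/d})$. So $\bar f_\theta(z)$ is uniformly within $C/n$ of $k_0(\cdot,A)K_\theta^{-1}z$. The latter equals $Iz'$ for some $z'$ with $|z'-z|_M\lesssim1/n$. Apply Lemma A3(a).

(b) Since $u=Ru$, its covariance is at most $Rk_\theta R^*$. Let $\chi_i$ be the image under $I$ of the $i$th coordinate vector, and let $\Lambda=1+\sum_i|\chi_i|$. Then $\|\Lambda\|^2\lesssim M$, and the kernel of $R(k_\theta-k_0)R^*$ is bounded by $\delta\Lambda(x)\Lambda(x')$. Its operator norm and trace are $O(M\delta)=O(h^{2\tau})$. Apply Lemma A3(b).

(c) The first claim holds because $\|k_\theta-k_0\|_{\rm op}\le\delta=o(q^{-1-2\alpha/d})$. The compression of $k_\theta$ to $\ker P_q$ has norm $O(q^{-1-2\alpha/d})$. Its trace differs from that for $k_0$ by at most $(q+1)\delta$, so it is $O(q^{-2\alpha/d})$. The tail bounds follow from (G1).

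With $\lambda=q^{-1-2\alpha/d}$, Hadamard's inequality gives

$$\log\det(\mathrm{Id}+k_\theta/\lambda)\le\sum_{j\le q}\log\big(1+C(q/j)^{1+2\alpha/d}\big)+Cq\lesssim q.$$

The small-ball bound follows from (G2) and (G3). ∎

*Proof of Theorem 1.* Since $J\lesssim n$, Lemma A5 lets us restrict to $\theta\in G$ and $|z|_M\le n$. With $g$ as in Lemma A4,

$$f-g=\big(\bar f_\theta(z)-Iz\big)+I\big(z-g(A)\big)+(u-Rg).$$

By Lemmas A1, A4 and A5(a), the upper bound follows from two claims: $\|u-Rg\|\le Cr$ with conditional probability at least $e^{-CJ}$, and $u$ admits sieves.

**Upper bound when $m=M$.** Here $h^{2\tau}\le1/n$, $h^\alpha\le r$ and $\|Rg\|\lesssim h^\tau\|g\|_\tau\lesssim r$. By Lemma A5(b) and (G1), $\|u\|^2\lesssim\ell r^2$ outside probability $e^{-\ell J}$. Both claims follow.

**Upper bound when $m>M$.** Here $m^{2\tau/d}\asymp n$, $m\lesssim J$ and $\|g\|_\tau^2\lesssim J$. Put $g_\theta=k_\theta k_0^{-1}g$. By Lemma A5(c), its squared $k_\theta$-RKHS norm is at most $2\langle g,k_0^{-1}g\rangle\lesssim J$. Also $\|g_\theta-g\|_\infty\lesssim\delta n\le1/n$ and $\|g\|_\infty\lesssim\sqrt N$.

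The function $g_\theta-\bar f_\theta(g_\theta(A))$ is the RKHS projection of $g_\theta$ onto the Cameron–Martin space of $u$. By Lemma A5(a) it is within $C/n$ of $Rg$. The first claim follows from (G3) and Lemma A5(c) with $q=m$.

By the same lemma, outside probability $e^{-\ell J}$, the function $u$ is within $C_\ell r$ of an $H^\tau$ ball of radius $C_\ell\sqrt J$. This ball has entropy $O(n^{d/(2\tau)})=O(J)$ at scale $r$, proving the second claim.

**Lower bound.** We have now proved (4) for every $f_0\in\mathcal F_s$. In view of the minimax bound, we may pass to a subsequence on which $r\asymp m^{-\min(s,\alpha)/d}$.

If $s\ge\alpha$, take $f_0=0$ and apply Lemma A2(a) with $b=8m$. For small $c_0$, Lemma A3(c) applied to $OB$ shows that $E_O$ is disjoint from $G$. For any $\eta_n\to0$,

$$\pi_\gamma(D(f,0)\le\eta_nr)\le2e^{-cn^2}+(C\eta_n)^{2m}=e^{-\omega(J)}.$$

By Lemma A1(a), the posterior probability of this ball vanishes.

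If $s<\alpha$, then $m\lesssim N$. Let $q=\lceil t_nm\rceil\le n$, with $t_n\to\infty$ arbitrarily slowly. Let $V$ be spanned by the range of $I$ and $e_1,\dots,e_q$, so $\dim V\le2q$. Choose $f_0$ by Lemma A2(b).

The $L^2$ distance from $f$ to $V$ is at most $C/n+\|u-P_qu\|$. For small $c$, Lemma A5(c) therefore gives

$$\pi_\gamma\big(D(f,f_0)\le cq^{-s/d}\big)\le e^{-cn^2}+2\exp\big(-c'q^{1+2(\alpha-s)/d}\big).\tag{7}$$

Since $m^{1+2\alpha/d}\ge n$, the right side is $e^{-\omega(J)}$. So the posterior stays at distance at least $ct_n^{-s/d}r$ from $f_0$, which excludes every rate $o(r)$.

Finally, $r\lesssim\varepsilon$ is equivalent to $m\gtrsim M_n^\star$, and $n^{d/(2\alpha+d)}=o(M_n^\star)$ when $s\ne\alpha$. ∎

### A.4 One hidden layer of nearly linear width

Assume the hypotheses of Theorem 2. Then $\alpha=3/2$, $m=M$, $J\lesssim M$ and $h^{2\tau}=h^3/M\le1/n$. A neuron $\vartheta\in\mathbb R^{d+2}$ has feature

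$$\phi_\vartheta(x)=\sigma_w\big(\vartheta\cdot(\sigma_wx,\sigma_b)\big)_+,$$

and $k_\theta=\sigma_b^2+W^{-1}\sum_j\phi_{\theta_j}\otimes\phi_{\theta_j}$. Let $P$ be the standard Gaussian law of one neuron.

**Lemma A6** (A single neuron). *For all $\vartheta$, we have $\mathcal E(\phi_\vartheta(A))\lesssim M|\vartheta|^2$ and $\|R\phi_\vartheta\|^2\lesssim h^3|\vartheta|^2$.*

*Proof.* Affine functions with bounded coefficients satisfy both bounds by Lemma A3(a). By homogeneity and $y_+=y+(-y)_+$, it suffices to treat $\phi(x)=(e\cdot x-\cos t)_+$ with $|e|=1$ and $0<t\le\pi/2$. By Lemma A3(a) again, it is enough to find $\tilde\phi$ with

$$\|\tilde\phi\|_\tau^2\lesssim M,\qquad\|\phi-\tilde\phi\|^2+|(\phi-\tilde\phi)(A)|_M^2\lesssim h^3.$$

If $t\le h$, then $\phi\le h^2$ and we take $\tilde\phi=0$. Otherwise fix a smooth $\chi$ with $\chi(y)=y_+$ for $|y|\ge1$. Set $y(x)=(e\cdot x-\cos t)/(ht)$ and $\tilde\phi=ht\,\chi(y)$.

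We have $|\cos t'-\cos t|\ge ct|t'-t|$ for $t'\in[0,\pi]$. So the band $\{|y|\le1\}$ has angular width $O(h)$, has measure $O(h)$, and contains $O(Mh)$ anchors. The difference $\phi-\tilde\phi$ is $O(h)$ on the band and zero elsewhere. This gives the second bound.

On the band, derivatives of $y$ of order $i\ge1$ are $O(h^{-i})$, so those of $\tilde\phi$ are $O(h^{1-i})$. Off the band, the derivatives of $\tilde\phi$ are bounded. Hence $\|\tilde\phi\|_i^2\lesssim h^{3-2i}$ for integers $i\ge2$. Interpolation gives $\|\tilde\phi\|_\tau^2\lesssim h^{3-2\tau}=M$. ∎

We need two matrix Chernoff bounds (Tropp, 2015, Theorems 5.1.1 and 7.2.1). Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\rho$. Then

$$\mathbb EY\succeq a\,\mathrm{Id}\ \Longrightarrow\ \Pr(\lambda_{\min}(Y)\le a/2)\le p\,e^{-a/(8\rho)},\tag{8}$$

$$\mathbb EY\preceq H\ \Longrightarrow\ \mathbb E\|Y\|_{\rm op}\lesssim\|H\|_{\rm op}+\rho\log\big(2\operatorname{tr}H/\|H\|_{\rm op}\big).\tag{9}$$

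The second bound extends to trace-class operators by finite-rank projection.

Define the comparison prior

$$\tilde\pi(dw)=Z^{-1}\gamma(T(w))\,p_0(dw),\qquad Z=\mathbb E_{p_0}\det\big(2\pi(K_\theta+K_A)\big)^{-1/2}.$$

Its $\theta$-marginal is $P^{\otimes W}$ tilted by $\det(K_\theta+K_A)^{-1/2}$. Given $\theta$, the vector $v$ is centered Gaussian with covariance at most $\mathrm{Id}$.

**Lemma A7** (The determinant tilt). *For $C_0$ large, there are a constant $c_1>0$ and a law $Q$ for $\theta$ with the following properties.*

*(a) Every event $E$ depending on $\theta$ satisfies $\tilde\pi(E)\le\sqrt{2Q(E)}$.*

*(b) Under $Q$, the law of $\theta_j$ given $\theta_1,\dots,\theta_{j-1}$ has $P$-density at most $2$.*

*(c) On an extension of the probability space of $Q$, there are i.i.d. $\theta_j'\in\{\theta_j,0\}$ with $|\theta_j'|\le1$ and $c_1k_0\preceq\mathbb Ek_{\theta'}\preceq k_0$.*

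*(d) Let $B$ be quasi-uniform with $b$ points, and let $k(B)$ denote the Gram matrix of a kernel $k$ on $B$. For $j\ge1$,*

$$Q\big(k_0(B)^{-1}k_{\theta'}(B)\text{ has at least $j$ eigenvalues below }c_1/2\big)\le\big(be^{-cW/b}\big)^j.$$

*Proof.* Set $c_1=\mathbb E_P[|\vartheta|^2\mathbf 1_{|\vartheta|\le1}]/(2\mathbb E_P|\vartheta|^2)$. Let $\kappa_i$ be the eigenvalues of $K_0^{-1/2}(K_\theta+K_A)K_0^{-1/2}$, and put

$$\psi=\prod_i\kappa_i^{-1/2},\qquad\bar\psi=\prod_i\max\{\kappa_i,c_1/2\}^{-1/2},\qquad Q\propto\bar\psi\,P^{\otimes W}.$$

The $\theta$-marginal of $\tilde\pi$ is proportional to $\psi P^{\otimes W}$.

(b) Let $\bar\psi_{-j}$ be $\bar\psi$ with $\theta_j$ set to zero. Restoring this neuron decreases no $\kappa_i$. By Lemma A6, it increases their sum by at most $CM|\theta_j|^2/W$. Therefore

$$e^{-CM|\theta_j|^2/W}\,\bar\psi_{-j}\le\bar\psi\le\bar\psi_{-j}.$$

Integrate out the later neurons and normalize. Since $M/W\to0$, the conditional density $q_j$ of $\theta_j$ is at most $2$ everywhere and at least $1/2$ on the unit ball.

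(c) Using fresh randomness, set $\theta_j'=\theta_j$ with probability $\mathbf 1_{|\theta_j|\le1}/(2q_j(\theta_j))$, and $\theta'_j=0$ otherwise. Given the past, the law of $\theta_j'$ is $P/2$ on the unit ball, with the remaining mass at zero. So these variables are i.i.d. The bounds on $\mathbb Ek_{\theta'}$ follow from the homogeneity of $\phi_\vartheta$ and the independence of Gaussian radius and direction.

(d) The matrix $S=k_0(B)^{-1/2}k_{\theta'}(B)k_0(B)^{-1/2}$ is a sum of $W$ i.i.d. positive semidefinite matrices, with the bias term shared equally among them. Each has trace at most $Cb/W$, by Lemma A6 applied to $B$.

Let $S^{[j]}$ be the additive compound of $S$, acting on the $j$th exterior power of $\mathbb R^b$. Its eigenvalues are the sums of $j$ eigenvalues of $S$ with distinct indices. The map $S\mapsto S^{[j]}$ is linear, preserves positivity, and sends $\mathrm{Id}$ to $j\,\mathrm{Id}$.

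Thus $S^{[j]}$ is a sum of independent positive semidefinite matrices of norm at most $Cb/W$, with mean at least $jc_1\mathrm{Id}$, in dimension at most $b^j$. The event in (d) forces $\lambda_{\min}(S^{[j]})\le jc_1/2$. Apply (8).

(a) By Lemma A3(c), every $\kappa_i\ge M^{-C}$. If exactly $j$ of them are below $c_1/2$, then $1\le\psi/\bar\psi\le M^{Cj}$. Since $k_{\theta'}\preceq k_\theta$, part (d) with $B=A$ gives

$$\mathbb E_Q(\psi/\bar\psi)^2\le1+\sum_{j\ge1}\big(M^{2C+1}e^{-cW/M}\big)^j\le2$$

for $C_0$ large. Because $\mathbb E_Q(\psi/\bar\psi)\ge1$, the $Q$-density of the $\theta$-marginal of $\tilde\pi$ is at most $\psi/\bar\psi$. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.*

**Step 1: good features.** Redefine $G$ as the set of $\theta$ such that $\operatorname{tr}(Rk_\theta R^*)\le Ch^3$ and some $\theta'$, obtained from $\theta$ by zeroing neurons, satisfies

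$$K_{\theta'}\succeq(c_1/2)K_0,\qquad\|Rk_{\theta'}R^*\|_{\rm op}\le Ch^{2\tau}.$$

By Lemmas A6 and A7(b), the trace has $Q$-expectation $O(h^3)$. Take $\theta'$ from Lemma A7(c). The first displayed condition fails with probability $o(1)$, by Lemma A7(d).

The operator $Rk_{\theta'}R^*$ is a sum of i.i.d. terms of norm $O(h^3/W)$. Apply (9), with $H$ equal to $Rk_0R^*$ plus a positive rank-one operator of norm $h^{2\tau}$. The expected norm is $O(h^{2\tau}+h^3\log M/W)=O(h^{2\tau})$. By Markov's inequality, $Q(G^c)\le1/8$ for large $C$. Hence $\tilde\pi(G)\ge1/2$.

For $\theta\in G$ and any $z$, the least-norm interpolant using the retained neurons and the bias has output weights $v_*$ with

$$f_{\theta,v_*}(A)=z,\qquad|v_*|^2\lesssim\mathcal E(z),\qquad\|Rf_{\theta,v_*}\|^2\lesssim\mathcal E(z)/n.$$

Given $(\theta,z)$, the vector $v-v_*$ is a standard Gaussian on the null space of $v\mapsto f_{\theta,v}(A)$, shifted within that space by a vector of norm at most $|v_*|$. The trace bound, Markov's inequality and (G3) give

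$$p_0\Big(\|Rf\|^2\le C\big(h^3+\mathcal E(z)/n\big)\ \Big|\ \theta,z\Big)\ge\tfrac12e^{-C\mathcal E(z)}.\tag{10}$$

**Step 2: comparison with the lift.** Let $\nu_G(z)=\mathbb E_{p_0}[\mathbf 1_G\,\mathcal N(z;0,K_\theta)]$. On $G$ we have $z^\top K_\theta^{-1}z\lesssim\mathcal E(z)$, and always $\det K_\theta\le\det(K_\theta+K_A)$. Together with $\tilde\pi(G)\ge1/2$ and $Z=\int\gamma\,d\nu_0$, this gives

$$\nu(z)\ge\nu_G(z)\ge\tfrac12Ze^{-C\mathcal E(z)},\qquad\int\gamma(z)\nu(z)\,dz\le Z.\tag{11}$$

By Lemma A3(d), the eigenvalues of $K_0^{-1}K_A$ are bounded and have sum at most $C\sum_{j\le M}j^{-(2s-3)/d}$. This sum is $O(N)$, as follows.

- If $2s-3>d$, it is bounded for all $M$.
- If $2s-3=d$, it is $O(\log n)$.
- If $2s-3<d$, then $M\lesssim N^{2s/3}$ bounds it by $CN^{1-(2s-3)(2s-d)/(3d)}\le CN$.

By (G1), $\gamma(\mathcal E(z)>C(N+t))\le e^{-t}$. By (11), $d\pi_\gamma/d\tilde\pi\le2e^{C\mathcal E(z)}$. So for every event $E$ and every $\ell\ge1$,

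$$\pi_\gamma(E)\le e^{-\ell J}+e^{C\ell J}\,\tilde\pi(E).\tag{12}$$

**Step 3: prior mass.** Let $\mathcal Z=\{z:|z-g(A)|_M\le C\varepsilon,\ \mathcal E(z)\le C'N\}$. By Lemma A4, $\gamma(\mathcal Z)\ge e^{-CN}$ for $C'$ large. Since $f-g=I(z-g(A))+Rf-Rg$ and $\|Rg\|\lesssim r$, inequalities (10) and (11) give

$$\pi_\gamma(\|f-f_0\|\le Cr)\ge e^{-CN}\int_{\mathcal Z}\frac{\gamma\,\nu_G}{\nu}\ge e^{-CN}Z\int_{\mathcal Z}\frac\gamma\nu\ge e^{-CN}\gamma(\mathcal Z)^2.$$

The last step is the Cauchy–Schwarz inequality $\gamma(\mathcal Z)^2\le\int_{\mathcal Z}(\gamma/\nu)\int\gamma\nu$. This proves (4), without any estimate of $Z$.

**Step 4: sieves.** By Lemma A4 and (12), it suffices to show that $Rf$ admits sieves under $\tilde\pi$.

Let $\xi$ be an independent isonormal Gaussian process on $L^2(\mu)$. Put $X_0=h^{-3/2}\xi(\sigma_bR1)$, and put $X(\vartheta)=h^{-3/2}\xi(R\phi_\vartheta)$ for $|\vartheta|=1$. These variables have bounded variances. Since $\|Ru\|\lesssim\|u\|_\infty$, the increments of $X$ have standard deviation $O(h^{-3/2}|\vartheta-\vartheta'|)$. By Dudley's bound, $X$ has a continuous version with $\mathbb E\sup|X|\lesssim\sqrt{\log M}$.

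Hence there is an event $\Omega$ of probability at least $0.9$ on which $X_0^2\le C$, $\sup X^2\le C\log M$, and the spherical average of $X^2$ is at most $C$. Extend $X$ to $\mathbb R^{d+2}$ by positive homogeneity, and define

$$\Xi(w)=v_0X_0+W^{-1/2}\sum_jv_jX(\theta_j).$$

This is a centered Gaussian process indexed by $w$, with canonical distance $h^{-3/2}\|Rf_w-Rf_{w'}\|$.

Fix an outcome in $\Omega$, and let $\lambda=c/\log M$ with $c$ small. Integrating over the Gaussian radius shows that $\mathbb E_Pe^{\lambda X(\vartheta)^2}$ is the spherical average of $(1-2\lambda X^2)^{-(d+2)/2}$. This is at most $1+C\lambda$. By Lemma A7(b), the corresponding conditional expectations under $Q$ are at most $1+2C\lambda$. Therefore

$$Q\Big(W^{-1}\sum_jX(\theta_j)^2>y\Big)\le e^{-\lambda W(y-2C)}.$$

Since $\lambda W\gtrsim M\gtrsim J$, this is at most $e^{-8\ell J}$ for a constant $y=y_\ell$. Under $\tilde\pi$ and given $\theta$, the variable $\Xi(w)$ is centered Gaussian with variance at most $X_0^2+W^{-1}\sum_jX(\theta_j)^2$. With Lemma A7(a), we obtain for $t=C_\ell\sqrt J$

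$$\tilde\pi(|\Xi(w)|>t)\le e^{-3\ell J}\quad\text{for every outcome in }\Omega.$$

Now define the deterministic set

$$\mathcal S=\{w:\Pr\nolimits_\xi(\Omega,\ |\Xi(w)|>t)\le e^{-2\ell J}\}.$$

Fubini's theorem and Markov's inequality give $\tilde\pi(\mathcal S^c)\le e^{-\ell J}$. For any $q=\lceil e^J\rceil$ points $w_1,\dots,w_q\in\mathcal S$,

$$\Pr\nolimits_\xi\big(\max_i|\Xi(w_i)|\le t\big)\ge0.9-qe^{-2\ell J}\ge3/4.$$

The mean of a norm of a centered Gaussian vector is at most a universal multiple of its median, so $\mathbb E\max_i|\Xi(w_i)|\lesssim t$. Sudakov's inequality (Ledoux & Talagrand, 1991, Chapter 3) now gives

$$\sqrt J\,\min_{i\ne i'}h^{-3/2}\|Rf_{w_i}-Rf_{w_{i'}}\|\lesssim t.$$

So $\{Rf_w:w\in\mathcal S\}$ has no $C_\ell h^{3/2}$-separated subset of size $q$. It is therefore covered by at most $e^J$ balls of radius $C_\ell h^{3/2}\le C_\ell r$. Lemma A1(b) proves the upper bound.

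**Step 5: lower bound.** Take $f_0=0$ and $b=8M$ in Lemma A2(a). For small $c_0$, Lemma A3(c) and $k_{\theta'}\preceq k_\theta$ show that $E_O$ implies the event in Lemma A7(d) for $OB$ with $j=M$. Thus $Q(E_O)\le e^{-M\log M}$ for $C_0$ large, uniformly in $O$.

Since $J\lesssim M$, Lemma A7(a) and (12) give $\sup_O\pi_\gamma(E_O)=e^{-\omega(J)}$. For every $\eta_n\to0$, the event $D(f,0)\le\eta_nh^{3/2}$ then has prior probability $e^{-\omega(J)}$. Its posterior probability vanishes by Lemma A1(a). Together with the minimax bound, this shows that the rate is exact. ∎

### A.5 Bounded reweighting

*Proof of Theorem 3.* (i) Every prior probability differs from its value under $p_0$ by a factor of at most $e^K$. We apply Lemma A1(a) with a sequence $J'$ in place of $J$.

Suppose $s>\alpha$, so $K_n^\star=M_n^\star$. Take $f_0=0$ and $q=\lceil n^{d/(2\alpha+d)}\rceil$. By Lemma A5(c), condition (4) holds for $\pi$ with $J'=K+q=o(M_n^\star)$.

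Choose $t_n\to\infty$ so slowly that $b=\lceil M_n^\star/t_n\rceil=\omega(J')$. Apply Lemma A2(a) to $p_0$, with no anchors and a small fixed $\eta$. Together with Lemma A5, it gives

$$\pi\big(D(f,0)\le\eta b^{-\alpha/d}\big)\le3e^{K-b}=e^{-\omega(J')}.$$

This ball has vanishing posterior probability, and its radius is of order $t_n^{\alpha/d}\varepsilon$.

Suppose $s<\alpha$, so $K_n^\star=N^{1+2(\alpha-s)/d}$. Put $q=\lceil N/t_n\rceil$, and choose $f_0$ by Lemma A2(b) for the span of $e_1,\dots,e_q$. We have $\|f_0\|\lesssim q^{-s/d}$, and $p_0(\|f\|\le C\varepsilon)\ge e^{-CN}$ by Lemma A5(c). So (4) holds for $\pi$ with $J'=K+nq^{-2s/d}$. As in (7), Lemma A5 gives

$$\pi\big(D(f,f_0)\le cq^{-s/d}\big)\le3\exp\big(K-c'q^{1+2(\alpha-s)/d}\big).$$

Since $K+N=o(K_n^\star)$, this is $e^{-\omega(J')}$ when $t_n\to\infty$ slowly enough. The radius is of order $t_n^{s/d}\varepsilon$. In both cases the posterior fails to contract at rate $\varepsilon$.

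(ii) Here $r\asymp\varepsilon$, $J\asymp N\lesssim M$ and $h^\alpha\lesssim\varepsilon$. The jitter adds to $z$ an independent vector whose norm $|\cdot|_M$ is at most $C_\ell\varepsilon$ outside probability $e^{-\ell M}$. Lemmas A4 and A5 therefore hold for $\gamma'$. By the proof of Theorem 1, $\pi_{\gamma'}$ satisfies (4) and admits sieves. It remains to show that the bounded lift is within total variation distance $e^{-\omega(N)}$ of $\pi_{\gamma'}$.

Write $K_A'=K_A+h^{2\alpha}\mathrm{Id}$ and $\varrho=d\gamma'/d\nu_0$. By Lemma A3(c),

$$\log\det\big(2K_0(K_A')^{-1}\big)\le\sum_{j\le M}\log\big(C(M/j)^{1+2\alpha/d}\big)\lesssim M.$$

So (6) gives $\log\varrho\le CM+\mathcal E(z)$. By Lemma A3(c) and (d), $K_A'\preceq C(K_n^\star/M)K_0$. Then (G1) yields

$$\gamma'(\varrho>e^{K/2})\le e^{-cMK/K_n^\star}=e^{-\omega(N)}.$$

Let $\varrho_K=\mathrm{clip}(\varrho,a,e^Ka)$. Both densities integrate to one, so the total variation distance between the two weight priors equals

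$$\int(\varrho_K-\varrho)_+\,d\nu_0=\int(\varrho-\varrho_K)_+\,d\nu_0.$$

If $a\le e^{-K/2}$, the left side is at most $e^{-K/2}$. Otherwise the right side is at most $\gamma'(\varrho>e^{K/2})$. Both bounds are $e^{-\omega(N)}$. The bounded lift therefore satisfies (4) and admits sieves, and Lemma A1(b) completes the proof. ∎
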